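# Counterfactual Recovery in Fixed-Point Causal Models Without Injectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Scetbon et al. (2024) recover the interventional and counterfactual distributions of a fixed-point structural causal model (SCM) from its observational distribution and a topological ordering, assuming that its generative map is bijective. We show that injectivity is unnecessary when the noise enters analytically. Among proper models of this kind, recovery holds if and only if the generative map is surjective, or equivalently if and only if the observational distribution has full support. The mechanisms may fold the noise infinitely often, the noise distribution is unknown, and no genericity is assumed. The proof rests on a rigidity theorem: a proper analytic surjection from an open interval onto the real line is determined, up to reflection, by its distribution of values. We also show that analyticity cannot be weakened to infinite differentiability. Finally, we give observational conditions under which the competing models need be neither invertible nor proper.

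## 1. Introduction

A structural causal model generates each observed variable from earlier variables and a private noise. Counterfactuals compare the outcomes that one noise realization produces under different interventions. Observations reveal only the conditional distributions, so counterfactuals are in general ambiguous even when a topological ordering (TO) is known.

The usual remedy is to require that the noise can be read off from the observations. Theorem 2.14 of Scetbon et al. (2024) does so by assuming that the map from noise to observations is $C^1$ and bijective. Each mechanism is then monotone in its noise, and the counterfactual of a unit is the single outcome that preserves its conditional ranks. This excludes a model as simple as $X_2=N_2^3-X_1N_2$, in which different units can share an outcome and still respond differently to an intervention.

**Our Contributions.** We show that the observational distribution determines the counterfactuals of such models as well.

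- In Section 2, we replace bijectivity by properness, for models that are analytic in the noise. We obtain a necessary and sufficient condition for recovery that involves only the observational distribution (Theorem 2.4). Under this condition the mechanisms themselves are recovered, up to a reparameterization of each noise.
- In Section 3.1, we show that the added regularity is needed. Among $C^\infty$ models, a single fold at any node but the first destroys recovery (Proposition 3.1).
- In Sections 3.2 and 3.3, we remove all invertibility and properness assumptions on the competing models. For fully supported distributions, a locally bounded density suffices among differentiable models (Theorem 3.2). Among analytic models, local boundedness on one tail of each conditional distribution suffices, and for additive models it is also necessary (Theorem 3.3).

### 1.1. Related Work

**Counterfactuals of Invertible Models.** Identification through monotonicity in a scalar noise is classical (Matzkin, 2003). It was developed for SCMs by Nasr-Esfahany et al. (2023), Javaloy et al. (2023), Scetbon et al. (2024) and Chen & Du (2025). Later work treats vector outcomes through optimal transport (Ribeiro et al., 2025), or uses covariates (Braun et al., 2026) or several environments (Montagna & Locatello, 2026). Tan et al. (2026) allow the direction of monotonicity to vary with the parents. In all of these results, each mechanism is invertible in its noise. Without monotonicity, Melnychuk et al. (2023) prove that counterfactual bounds are uninformative for smooth mechanisms with noise of dimension at least two.

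**Recovering a Function from Its Distribution.** The closest precedent of our rigidity theorem is due to Waksman (1987). He recovers an analytic function on a compact interval from its distribution when its critical values are distinct and non-degenerate, under a further condition on the endpoint values. Theorem 2.7 concerns an open interval, and it allows infinitely many critical points, of any order, with repeated critical values. For piecewise affine generators with Gaussian mixture latents, identifiability without global injectivity is studied by Kivva et al. (2022).

**Tools.** Our proof combines two known ideas. One is the graph argument for the mountain climbing problem (Whittaker, 1966; Goodman et al., 1989). The other is the continuation of linear relations among inverse branches, as used in the polynomial moment problem (Pakovich & Muzychuk, 2009). Our counterexamples adapt the classical observation that a potential well can be sheared without changing its widths (Landau & Lifshitz, 1976, §12), and the Gaussian smoothing of Whitney (1934).

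## 2. Weak Partial Recovery Without Injectivity

### 2.1. Fixed-Point SCMs

**Notations.** Throughout, $d\ge2$ and the TO is given, so we label the variables in that order. We write $x_{<i}=(x_1,\dots,x_{i-1})$ and use $\#$ for the push-forward. "Analytic" means real analytic.

Following Scetbon et al. (2024), a *fixed-point SCM* is a pair $(\mathbb P,H)$. Here $\mathbb P$ is a product distribution on $\mathbb R^d$, and $H:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is differentiable with coordinates of the form $H_i(x_{<i},n_i)$. We call the functions $n_i\mapsto H_i(x_{<i},n_i)$ the *slices* of $H_i$. The equation $x=H(x,n)$ has a unique solution $H^{\rm gen}(n)$, and the model generates $\mathbb P_X=H^{\rm gen}\#\mathbb P$.

An *intervention* is a differentiable lower-triangular map $T:\mathbb R^d\to\mathbb R^d$. For instance, $\mathrm{do}(X_{<i}=x')$ is the map $T(z)=(x',z_i,\dots,z_d)$. Let $H_T^{\rm gen}(n)$ be the unique solution of $x=T(H(x,n))$. The *counterfactual distribution* is
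$$\gamma^{\mathrm{do}(T)}(\mathbb P,H):=(H^{\rm gen},H_T^{\rm gen})\#\mathbb P ,$$
and its second marginal is the *interventional distribution*. When $H^{\rm gen}$ is bijective, these agree with the definitions of Scetbon et al.

**Weak Partial Recovery Problem.** Given a set $\mathcal A$ of models generating $\mathbb P_X$, we say that *weak partial recovery holds in $\mathcal A$* if, for every intervention $T$, all members of $\mathcal A$ have the same $\gamma^{\mathrm{do}(T)}$.

### 2.2. An Exact Criterion

We use two conditions.

**Condition 2.1 (Analytic in the noise).** $H$ is $C^1$, its slices are analytic, and each noise has an analytic, everywhere positive density.

**Condition 2.2 (Proper).** For every $i$, $|H_i(x_{<i},n_i)|\to\infty$ as $|n_i|\to\infty$, uniformly for $x_{<i}$ in compact sets.

Let $\mathcal A^{\rm DIF}(\mathbb P_X)$ be the set of all models generating $\mathbb P_X$ whose noises have continuous, everywhere positive densities. Let $\mathcal A^{\rm AN}(\mathbb P_X)$ be the subset satisfying Condition 2.1, and $\mathcal A^{\rm PR}(\mathbb P_X)$ the subset satisfying both conditions.

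*Remark 2.3.* Bijectivity of $H^{\rm gen}$ implies Condition 2.2. Indeed, $(x_{<i},n_i)\mapsto(x_{<i},H_i)$ is then a continuous bijection of $\mathbb R^i$, hence a homeomorphism. No analyticity in the parents is required.

**Theorem 2.4.** *Let $(\mathbb P_N,H)\in\mathcal A^{\rm PR}(\mathbb P_X)$. The following are equivalent.*

*(a) Weak partial recovery holds in $\mathcal A^{\rm PR}(\mathbb P_X)$.*

*(b) $\mathbb P_X$ has full support.*

*(c) $H^{\rm gen}$ is surjective.*

*When they hold, let $\mathbb Q$ be any product of distributions with positive analytic densities. Then $\mathcal A^{\rm PR}(\mathbb P_X)$ contains exactly $2^d$ models with noise $\mathbb Q$. Their mechanisms are $H_i(x_{<i},\psi_i(n_i))$, where $\psi_i$ is either the increasing or the decreasing map with $\psi_i\#\mathbb Q_i=\mathbb P_{N_i}$.*

*If instead a slice of some $H_i$ with $i\ge2$ is not surjective, then recovery already fails for an intervention $\mathrm{do}(X_{<i}=x')$ with $x'$ in the support of $X_{<i}$.*

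In this class, therefore, only the surjective half of bijectivity matters. As in the bijective case, the noise may be taken to be standard Gaussian. Recovery holds for all mechanisms $n_i+b_i(x_{<i},n_i)$ with $b_i$ bounded, $C^1$ and analytic in $n_i$. Examples are finite sums of Fourier features and $\tanh$ networks, with no constraint on the weights. It also holds for polynomials of odd degree in $n_i$ with $C^1$ coefficients and nowhere vanishing leading coefficient.

*Remark 2.5.* Theorem 2.14 of Scetbon et al. is stated without a support hypothesis, but it needs one. Let $N_1$ have a continuous density supported in $[0,1]$, and let $\beta$ be smooth, zero on $[0,1]$, with $\beta(2)=1$. The bijective models $(n_1,n_2)$ and $(n_1,n_2+\beta(x_1))$ generate the same distribution and disagree under $\mathrm{do}(X_1=2)$.

*Example 2.6.* Let $X_1=N_1$ and $X_2=N_2^3-X_1N_2$, with standard Gaussian noise. An observation $(x,y)$ with $27y^2<4x^3$ is explained by three values $n$ of $N_2$. Under $\mathrm{do}(X_1=0)$, its counterfactual takes the three values $n^3$, with probabilities proportional to $e^{-n^2/2}/|3n^2-x|$. By Theorem 2.4, $\mathbb P_X$ determines these values and probabilities within $\mathcal A^{\rm PR}(\mathbb P_X)$. A bijective model can only return one value.

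### 2.3. Rigidity of Analytic Surjections

Two functions on $(0,1)$ are *equimeasurable* if they push Lebesgue measure to the same distribution. The main step in the proof of Theorem 2.4 is the following result.

**Theorem 2.7.** *Let $f,g:(0,1)\to\mathbb R$ be analytic, and suppose that both tend to $-\infty$ at $0$ and to $+\infty$ at $1$. If $f$ and $g$ are equimeasurable, then $f=g$.*

The distribution reveals only an alternating sum of the inverse branches of $f$. A slice such as $n+10\sin n$ takes every value several times, so no branch is ever seen alone. We isolate one by moving the preimages together, at a common height, until some of them have changed places.

## 3. On the Role of the Two Conditions

### 3.1. Analyticity Cannot Be Replaced by Smoothness

**Proposition 3.1.** *Let $1\le r\le\infty$. Consider a model with $H$ of class $C^r$, positive analytic noise densities, and $\mathbb P_X$ of full support. Suppose that a slice of some $H_i$ with $i\ge2$ is not monotone. Then $H_i$ can be modified on a compact subset of $\mathbb R^{i-1}\times\mathbb R$ so that the new model is $C^r$, generates $\mathbb P_X$ from the same noise, and has a different counterfactual distribution.*

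### 3.2. Recovery Among Differentiable Models

A fold makes the observational density unbounded. When the density is locally bounded, invertibility therefore need not be assumed of either the true model or its competitors.

**Theorem 3.2.** *Suppose that $\mathbb P_X$ has full support and a locally bounded density. Then every model in $\mathcal A^{\rm DIF}(\mathbb P_X)$ has an injective generative map, and weak partial recovery holds in $\mathcal A^{\rm DIF}(\mathbb P_X)$.*

### 3.3. Recovery Among Analytic Models

We say that a distribution on $\mathbb R$ has a *regular tail* if it has a locally bounded density on some open half-line.

**Theorem 3.3.** *Let $\mathbb P_X$ have full support, and let $(\mathbb P_N,H)\in\mathcal A^{\rm PR}(\mathbb P_X)$.*

*(i) Suppose that, for every $i\ge2$, the conditional distribution of $X_i$ given $X_{<i}$ almost surely has a regular tail. Then weak partial recovery holds in $\mathcal A^{\rm AN}(\mathbb P_X)$.*

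*(ii) If $H_i=h_i(x_{<i})+k_i(n_i)$ for every $i$, then this condition is also necessary.*

*Remark 3.4.* Part (i) applies whenever each slice has finitely many critical points, as in Example 2.6. For $X_1=N_1$ and $X_2=X_1+N_2+\theta\sin N_2$ with Gaussian noise, recovery holds in $\mathcal A^{\rm PR}(\mathbb P_X)$ for every $\theta$. It holds in $\mathcal A^{\rm AN}(\mathbb P_X)$ exactly when $|\theta|<1$. Thus properness cannot be dropped from Theorem 2.4.

## 4. Conclusion

For proper fixed-point SCMs that are analytic in the noise, full support is exactly the condition under which observations and a TO determine all counterfactual distributions. This holds even when the noise cannot be recovered from an observation. The price relative to the bijective theory is extra regularity in the noise, and Proposition 3.1 shows that no class $C^r$ can replace it. Our results concern scalar noise and the population distribution. Finite-sample guarantees remain open.

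## Impact Statement

This work is theoretical. Its guarantees depend on modeling assumptions that observational data cannot confirm, and these assumptions should be justified before counterfactuals are used in decisions about individuals.

## A. Appendix: Proofs

### A.1. Normal Forms

For a model in $\mathcal A^{\rm DIF}(\mathbb P_X)$, let $F_i$ be the distribution function of $N_i$. The *normal form* of $H_i$ is
$$f_i(x,u):=H_i(x,F_i^{-1}(u)),\qquad x\in\mathbb R^{i-1},\ u\in(0,1).$$
Then $X_i=f_i(X_{<i},U_i)$, where the $U_i=F_i(N_i)$ are independent and uniform. If $N_i$ has a positive analytic density, then $F_i$ is an analytic diffeomorphism. In that case smoothness, analyticity of slices and properness pass between $H_i$ and $f_i$. To *reflect* $f_i$ is to replace it by $f_i(x,1-u)$ for all $x$ at once.

**Lemma A.1.** *Let $(f_i)$ and $(g_i)$ be the normal forms of two models in $\mathcal A^{\rm DIF}(\mathbb P_X)$.*

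*(i) If $\mathbb P_X$ has full support, then $f_i(x,\cdot)$ and $g_i(x,\cdot)$ are equimeasurable for every $i$ and every $x$.*

*(ii) If $g_i$ equals $f_i$ or its reflection for each $i\ge2$, then the models have the same counterfactual distributions.*

*Proof.* (i) For bounded continuous $\varphi$, both $\int\varphi(f_i(x,u))\,du$ and $\int\varphi(g_i(x,u))\,du$ are continuous versions of $\mathbb E[\varphi(X_i)\mid X_{<i}=x]$. They agree on a dense set, hence everywhere.

(ii) The factual and counterfactual outcomes are computed from $(X_1,U_2,\dots,U_d)$ using only $T$ and $f_2,\dots,f_d$. This vector has the same distribution in both models, and that distribution is invariant under $U_i\mapsto1-U_i$. ∎

### A.2. Proof of Theorem 2.7

**Step 1: A linear relation.** Under $f$ or $g$, the preimage of a compact interval is compact and contains finitely many critical points. Every fiber is finite. Choose a level $a$ that is not a critical value of either function.

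The set $\{f\ge a\}$ is a disjoint union of finitely many compact intervals, called *hills*, and one interval reaching $1$, called the *ramp*. In the interior of each, $f>a$. The same holds for $g$. Let $J$ index the hills of both functions. Put $\varepsilon_j=1$ for a hill of $f$ and $\varepsilon_j=-1$ for a hill of $g$.

For $y$ near $a$, the sets $\{f\ge y\}$ and $\{g\ge y\}$ have the same form, with endpoints given by analytic local inverses. Let $w_j(y)$ be the width of hill $j$. Let $p(y)$ and $q(y)$ be the left endpoints of the ramps of $f$ and $g$. For $S\subseteq J$, consider the relation
$$q(y)-p(y)+\sum_{j\in S}\varepsilon_jw_j(y)=0\quad\text{for all $y$ near $a$}.\tag{$R_S$}$$
Equimeasurability gives $(R_J)$. Take an inclusion-minimal $S$ for which $(R_S)$ holds. If $S=\emptyset$, then $p=q$ near $a$. Hence $f=g$ on an interval, and therefore everywhere. We assume $S\ne\emptyset$ and derive a contradiction.

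**Step 2: A finite graph.** Place a *climber* at each endpoint of each hill in $S$, and one at the left endpoint of each ramp. Climber $\alpha$ has a function $\phi_\alpha\in\{f,g\}$, a hill or ramp $D_\alpha$, and a starting point $z_\alpha$. Define
$$\Gamma:=\Big\{u\in\prod_\alpha D_\alpha:\ \phi_\alpha(u_\alpha)\text{ does not depend on }\alpha\Big\},$$
and call the common value the *height* of $u$. All heights lie in $[a,b]$, where $b$ is the smallest of the maxima on the hills in $S$. List $a$ and the critical values of $f$ and $g$ in $(a,b]$ as $a=c_0<\dots<c_L=b$. The finitely many points of $\Gamma$ at these heights are the *vertices*.

Over $(c_{l-1},c_l)$, each $\phi_\alpha|_{D_\alpha}$ is a proper local diffeomorphism, so it has finitely many analytic inverse branches. Choosing one branch for each climber gives an analytic arc in $\Gamma$, parameterized by height. These arcs are the *edges*, and they partition the rest of $\Gamma$. Along an edge each coordinate is monotone and stays in a compact set, so both ends converge to vertices. We call these ends *half-edges*.

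At a vertex of height $a$, each coordinate is a non-critical endpoint of its $D_\alpha$. Exactly one half-edge meets such a vertex.

**Step 3: Pairing the half-edges.** Let $v$ be a vertex of height $c>a$. Each $v_\alpha$ is interior to $D_\alpha$. There is an analytic local coordinate $\theta_\alpha$, with $\theta_\alpha(0)=v_\alpha$, in which
$$\phi_\alpha(\theta_\alpha(s))=c+\kappa_\alpha s^{m_\alpha},\qquad\kappa_\alpha\in\{\pm1\},\quad m_\alpha\ge1 .$$
Let $M$ be the least common multiple of the $m_\alpha$. The half-edges at $v$ correspond bijectively to the sign vectors $\sigma$ for which $\kappa_\alpha\sigma_\alpha^{m_\alpha}$ does not depend on $\alpha$. The half-edge of $\sigma$ is
$$u_\alpha(t)=\theta_\alpha\big(\sigma_\alpha t^{M/m_\alpha}\big),\qquad t>0\text{ small}.\tag{1}$$

Put $\sigma'_\alpha:=(-1)^{M/m_\alpha}\sigma_\alpha$. This multiplies every $\kappa_\alpha\sigma_\alpha^{m_\alpha}$ by $(-1)^M$, so $\sigma'$ also gives a half-edge. At least one $M/m_\alpha$ is odd, so $\sigma'\neq\sigma$. The involution $\sigma\mapsto\sigma'$ therefore splits the half-edges at $v$ into pairs.

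The two members of a pair are the parts $t>0$ and $t<0$ of the single analytic curve (1). By the identity theorem, *a linear form in $u$ vanishes identically on one of the two corresponding edges if and only if it does so on the other.*

**Step 4: The return to height $a$.** Join each half-edge to the other end of its edge, and to its partner if it has one. In the resulting finite graph on half-edges, those at height $a$ have degree one and all others have degree two. The component of the half-edge at $z=(z_\alpha)$ is therefore a path. It ends at a different half-edge of height $a$, and hence at a vertex $z'\ne z$. By Step 3, the same linear forms vanish identically on the first edge of this path and on the last.

Each ramp has only one point at height $a$, so the two ramp climbers are at their starting points in $z'$. Let $u_{j,-}$ and $u_{j,+}$ be the positions of the climbers that started at the left and right endpoints of hill $j$. The form $u_{j,+}-u_{j,-}$ is not identically zero on the first edge, so it is not identically zero on the last. These two climbers therefore occupy different endpoints in $z'$, since otherwise they would follow the same inverse branch.

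It follows that $z'$ is obtained from $z$ by exchanging the two climbers on each hill in some set $S'\subseteq S$. This set is nonempty because $z'\ne z$.

By $(R_S)$, the form
$$u_{\text{ramp of }g}-u_{\text{ramp of }f}+\sum_{j\in S}\varepsilon_j(u_{j,+}-u_{j,-})$$
vanishes on the first edge, and hence on the last. This gives
$$q(y)-p(y)+\sum_{j\in S\setminus S'}\varepsilon_jw_j(y)-\sum_{j\in S'}\varepsilon_jw_j(y)=0$$
for $y$ slightly above $a$, and by analyticity for all $y$ near $a$. Averaging this identity with $(R_S)$ yields $(R_{S\setminus S'})$, which contradicts minimality. ∎

### A.3. Proof of Theorem 2.4

The necessity part uses two lemmas. The first is standard.

**Lemma A.2.** *For any positive numbers $(\omega_j)_{j\in\mathbb Z}$, there is a positive analytic function $w$ on $\mathbb R$ with $w\le\omega_j$ on $[j,j+1]$ for every $j$.*

*Proof.* Take $1/w(s)=A+\sum_{m\ge1}(s/m)^{2a_m}$, with $A>0$ and integers $a_m\ge m$. This function is entire. A large $A$ gives the bounds on $[-2,2]$, and a large $a_m$ gives them on $m+1\le|s|\le m+2$. ∎

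The second lemma turns a redistribution of the noise that leaves the observations unchanged into a change of counterfactuals.

**Lemma A.3.** *Let $i\geq2$ and let $f=f_i$ be a $C^1$ normal form. Suppose that a $C^1$ function $\eta$ on $\mathbb R^{i-1}\times(0,1)$ satisfies the following.*

1. *$|\partial_u\eta|<1$, and $\eta(x,0+)=\eta(x,1-)=0$ for every $x$.*
2. *$\int_0^1\varphi(f(x,u))\,\partial_u\eta(x,u)\,du=0$ for every $x$ and every bounded continuous $\varphi$.*
3. *$\eta\,\partial_uf\ne0$ at some $(x_0,u_0)$, where $x_0$ is a non-isolated point of the support of $X_{<i}$.*

*Then there is a function $g$ such that replacing $f$ by $g$ preserves $\mathbb P_X$ and changes the counterfactual distribution under $\mathrm{do}(X_{<i}=x')$, for some $x'$ in the support of $X_{<i}$. If $f$ and $\eta$ are both $C^r$, or both analytic in $u$, then so is $g$. If $f$ is proper, so is $g$. Finally, $g=f$ wherever $\eta=0$.*

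*Proof.* Write $f_x=f(x,\cdot)$. For $\tau\in(0,1)$ and $\lambda>0$, set
$$\Theta_x(u):=u+\tau e^{-\lambda|x-x_0|^2}\eta(x,u),\qquad g_x:=f_x\circ\Theta_x^{-1}.$$
By property 1, $(x,u)\mapsto(x,\Theta_x(u))$ is a diffeomorphism of $\mathbb R^{i-1}\times(0,1)$. It fixes the zeros of $\eta$. Together with the inverse function theorem, this proves the last three assertions. By property 2,
$$\int\varphi(g_x)\,du=\int\varphi(f_x)\,\Theta_x'\,du=\int\varphi(f_x)\,du ,$$
so $\mathbb P_X$ is preserved.

Consider the metric $\Delta(\phi,\psi):=\int_0^1\min(1,|\phi-\psi|)\,du$ on continuous functions. By property 3, we can fix a small $\tau$ such that
$$f_{x_0}(\Theta_{x_0}(u_0))\ne f_{x_0}(u_0)=g_{x_0}(\Theta_{x_0}(u_0)).$$
Then $\delta:=\Delta(f_{x_0},g_{x_0})$ is positive and does not depend on $\lambda$. Choose $x'\ne x_0$ in the support with $\Delta(f_{x_0},f_{x'})<\delta/4$. As $\lambda\to\infty$, $g_{x'}\to f_{x'}$ pointwise, so we can fix $\lambda$ with $\Delta(f_{x'},g_{x'})<\delta/4$. The triangle inequality gives
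$$\Delta(g_x,g_{x'})>\delta/2>\Delta(f_x,f_{x'})$$
at $x=x_0$. By continuity this also holds on a neighborhood of $x_0$, which has positive probability.

Let $X_i'$ be the counterfactual outcome under $\mathrm{do}(X_{<i}=x')$. The two outer terms are the values of $\mathbb E[\min(1,|X_i-X_i'|)\mid X_{<i}=x]$ in the two models. Their counterfactual distributions therefore differ. ∎

*Proof of Theorem 2.4.* Consider any proper mechanism $H_i$. For each closed ball $B$ and all large $R$, it has constant sign on each of the connected sets $B\times[R,\infty)$ and $B\times(-\infty,-R]$. Hence the signs of its two infinite limits do not depend on $x_{<i}$. Call $H_i$ *two-sided* if these signs differ, and *one-sided* otherwise.

**(b) ⇔ (c).** A one-sided $H_i$ is bounded above or below on $B\times\mathbb R$, so the support of $\mathbb P_X$ misses an open set. Thus (b) forces every mechanism to be two-sided. All slices are then surjective, which gives (c). Conversely, a continuous surjection preserves full support.

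**(b) ⇒ (a), and the list of models.** Take two models in $\mathcal A^{\rm PR}(\mathbb P_X)$. All their mechanisms are two-sided. After reflections, every slice of every normal form runs from $-\infty$ to $+\infty$. By Lemma A.1(i) and Theorem 2.7, the normal forms of the two models coincide. Lemma A.1(ii) now gives (a).

The same argument shows that a model with noise $\mathbb Q$ has, at each node, either the normal form of $H_i$ or its reflection. These are the $2^d$ models in the statement. They belong to $\mathcal A^{\rm PR}(\mathbb P_X)$ because each $\psi_i$ is an analytic diffeomorphism of $\mathbb R$. They are distinct because the signs of their limits differ.

**Failure of recovery.** If (c) fails, some $H_i$ is one-sided. If $i=1$, choose a nonzero smooth bump $\beta$ supported outside the range of $H_1$, and add $\beta(x_1)$ to $H_2$. The new model is in $\mathcal A^{\rm PR}(\mathbb P_X)$. Under $\mathrm{do}(X_1=a)$, the distribution of $X_2$ is translated by $\beta(a)$, so (a) fails.

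Now let $i\ge2$, which is also the case in the last assertion of the theorem, and write $f=f_i$. By properness, the set $\{(x,u):|x|^2+f(x,u)^2\le t\}$ is compact. Let $m(t)$ be the maximum of $|\partial_uf|$ on it, with $m(t)=0$ if it is empty. The function $m$ is nondecreasing. Lemma A.2 therefore gives a positive, integrable, analytic $w$ with $2\sqrt t\,m(t)w(t)<1$ for all $t\ge0$. Define
$$\eta(x,u):=\int_{|x|^2+f(x,u)^2}^\infty w(t)\,dt,\qquad\text{so that}\qquad\partial_u\eta=-2f\,w(|x|^2+f^2)\,\partial_uf .$$

Property 1 of Lemma A.3 follows from the choice of $w$ and properness. The integrand in property 2 is the derivative of $u\mapsto\Phi(f(x,u))$, where
$$\Phi(y):=-\int_0^y2t\,w(|x|^2+t^2)\,\varphi(t)\,dt .$$
The function $\Phi$ has finite limits at $\pm\infty$, and $f(x,\cdot)$ tends to the same infinity at both ends. The integral is therefore zero.

For property 3, note that $\eta>0$ and that no slice is constant. Moreover $X_1$ has no atoms, since $f_1$ is analytic and nonconstant, so the support of $X_{<i}$ has no isolated point. Lemma A.3 now gives the required second model in $\mathcal A^{\rm PR}(\mathbb P_X)$. ∎

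### A.4. Proof of Proposition 3.1

Write $f=f_i$, and suppose that $f(x_0,\cdot)$ is not monotone. There are three points such that the value at the middle one is strictly above both outer values, or strictly below both. By Sard's theorem, some regular value $y_0$ strictly separates the middle value from the outer ones. Let $u_1$ and $u_2$ be the preimages of $y_0$ nearest to the middle point on either side. The derivative $\partial_uf(x_0,\cdot)$ has opposite signs at $u_1$ and $u_2$.

Choose disjoint compact intervals $I_1,I_2$ around $u_1,u_2$, a closed ball $B$ around $x_0$, and a compact interval $Y$ around $y_0$. Choose them so that, for $x\in B$ and $j=1,2$, the slice $f(x,\cdot)$ has no critical point on $I_j$ and $Y$ lies in the interior of $f(x,I_j)$. Let $\Psi$ be smooth and supported in $B\times Y$, with $\Psi(x_0,y_0)\ne0$. Put
$$\eta(x,u):=\Psi(x,f(x,u))\,\mathbf 1_{I_1\cup I_2}(u).$$
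This function vanishes near the endpoints of the $I_j$, so it is $C^r$ with compact support. After scaling $\Psi$, property 1 of Lemma A.3 holds. In property 2, the two intervals contribute $\pm\int\varphi(y)\,\partial_y\Psi(x,y)\,dy$, and these terms cancel. Property 3 holds at $(x_0,u_1)$. The lemma gives the claim. ∎

### A.5. Proof of Theorem 3.2

We use the following form of the classical fact that densities blow up at critical values.

**Lemma A.4.** *Let $\nu$ have a continuous positive density on an open set $\Omega\subseteq\mathbb R^m$, and let $G:\Omega\to\mathbb R^m$ be differentiable. If $G\#\nu$ has a bounded density near $G(n)$, then the Jacobian of $G$ at $n$ is invertible.*

*Proof.* Otherwise, the image of the ball of radius $t$ around $n$ has diameter $O(t)$ and lies within $o(t)$ of a hyperplane. It is then contained in a box of volume $o(t^m)$. This box has $G\#\nu$-mass at least $ct^m$ for some $c>0$, which is impossible as $t\to0$. ∎

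*Proof of Theorem 3.2.* Take a model in $\mathcal A^{\rm DIF}(\mathbb P_X)$. Let $\mathcal R_i$ be the range of the first $i-1$ coordinates of $H^{\rm gen}$. This set is connected, and it is dense because $\mathbb P_X$ has full support.

The Jacobian of $H^{\rm gen}$ is triangular with diagonal entries $\partial_{n_i}H_i$. By Lemma A.4, $\partial_{n_i}H_i$ never vanishes on $\mathcal R_i\times\mathbb R$. By Rolle's theorem, the slices over $\mathcal R_i$ are injective, and hence so is $H^{\rm gen}$.

The sign of $H_i(x,1)-H_i(x,0)$ is constant on the connected set $\mathcal R_i$. After a reflection, $f_i(x,\cdot)$ is therefore increasing for $x\in\mathcal R_i$, and by continuity nondecreasing for every $x$. Two continuous, nondecreasing, equimeasurable functions on $(0,1)$ are equal. The two parts of Lemma A.1 complete the proof. ∎

### A.6. Proof of Theorem 3.3(i)

Let $\phi:(0,1)\to\mathbb R$ be differentiable, and suppose that its distribution $\mu$ has full support and a regular tail. We treat the case where the density is locally bounded on $(R,\infty)$; the other case is symmetric.

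By Lemma A.4, $\phi$ has no critical point in $\{\phi>R\}$. By Rolle's theorem, every component of this set has $0$ or $1$ as an endpoint. The set cannot contain neighborhoods of both ends, since $\phi$ would then be bounded below. After a reflection, it is the interval $(1-\mu((R,\infty)),1)$, and $\phi$ increases on it. On this interval, $\phi$ therefore equals the quantile function of $\mu$. Consequently, two analytic functions with distribution $\mu$ agree up to reflection.

Fix $i\ge2$. Let $f_i$ be the normal form of $H_i$, and let $g_i$ be that of any model in $\mathcal A^{\rm AN}(\mathbb P_X)$. Consider the sets
$$E_+=\{x:g_i(x,\cdot)=f_i(x,\cdot)\},\qquad E_-=\{x:g_i(x,\cdot)=f_i(x,1-\cdot)\}.$$
Both are closed. Their union is dense, by Lemma A.1(i) and the preceding paragraph. They are disjoint because $H_i$ is two-sided. Since $\mathbb R^{i-1}$ is connected, one of them is the whole space, and Lemma A.1(ii) applies. ∎

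### A.7. Proof of Theorem 3.3(ii)

We construct one oscillating mechanism that produces the same distribution from two different noises.

**Lemma A.5.** *Let $R,\delta>0$. Let $b\ge0$ be continuous, nonzero, and compactly supported in $\{|s|\ge3R\}$. There is an entire function $v$, positive on $\mathbb R$, with $|v-b|\le\delta$ on $\mathbb R$ and $|v|\le\delta$ on the complex disc $\{|z|\le R\}$.*

*Proof.* Take $v(z)=\sqrt{\lambda/\pi}\int b(s)e^{-\lambda(z-s)^2}ds$ with $\lambda$ large. The first bound follows from the uniform continuity of $b$. The second holds because $\operatorname{Re}\big((z-s)^2\big)\ge3R^2$ when $|z|\le R$ and $|s|\ge3R$. ∎

**Lemma A.6.** *Let $\phi:(0,1)\to\mathbb R$ be a proper analytic surjection whose distribution $\mu$ has no regular tail. Then there are an analytic $K:\mathbb R\to\mathbb R$ and two distinct positive analytic probability densities $\rho_0,\rho_1$ with $K\#\rho_0=K\#\rho_1=\mu$.*

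*Proof.* **Step 1: Turning levels.** The set $C$ of critical values of $\phi$ is closed and discrete. On $\mathbb R\setminus C$, the distribution $\mu$ has the continuous density
$$p(y)=\sum_{\phi(u)=y}|\phi'(u)|^{-1}.$$
By properness and surjectivity, $p$ is bounded away from zero on bounded sets. Since $\mu$ has no regular tail, $C$ is unbounded in both directions.

Consider a critical point with value $c$ that is not a local minimum. On at least one side of it, $\phi$ lies below $c$ and approaches $c$ to some order $m\ge2$. Hence, for some $\kappa>0$ and all $y$ slightly below $c$,
$$p(y)\ge\kappa|y-c|^{1/m-1}\ge\kappa|y-c|^{-1/2}.\tag{2}$$
Such values $c$ are unbounded above. Indeed, since $\phi$ tends to $-\infty$ at one end, every local minimum is accompanied by a higher local maximum. Symmetrically, there are arbitrarily negative $c\in C$ for which (2) holds slightly above $c$.

For $j\in\mathbb Z$, choose $c_j\ge|j|+1$ of the first kind when $j$ is odd, and $c_j\le-|j|-1$ of the second kind when $j$ is even. Let $I_j$ be the open interval between $c_j$ and $c_{j+1}$, and let $\ell_j\ge1$ be its length.

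**Step 2: The mechanism.** Choose continuous functions $b_j\ge0$, supported in $[j+\frac14,j+\frac34]$, with $\int|\sin\pi s|\,b_j(s)\,ds=\ell_j$. Apply Lemma A.5 to $b_j$, with $\delta=2^{-|j|}/12$ and with $3R$ the distance from $0$ to its support. Call the result $V_j$. The matrix
$$A_{lj}:=\ell_l^{-1}\int_l^{l+1}|\sin\pi s|\,(V_j-b_j)(s)\,ds$$
has norm at most $1/4$ on $\ell^\infty(\mathbb Z)$. The equation $t+At=\mathbf 1$ therefore has a solution with all $t_j\in[\frac23,\frac43]$.

The series $V:=\sum_jt_jV_j$ converges locally uniformly on $\mathbb C$. It is positive on $\mathbb R$ and satisfies $\int_l^{l+1}|\sin\pi s|\,V(s)\,ds=\ell_l$. Define
$$K(s):=c_0+\int_0^sV(z)\sin(\pi z)\,dz .$$
Then $K(j)=c_j$. The critical points of $K$ are exactly the integers, and all are non-degenerate.

Let $s_j:I_j\to(j,j+1)$ be the inverse branch of $K$, and put $e_j:=|s_j'|\mathbf 1_{I_j}$. The push-forward under $K$ of a measure with density $\rho$ has density
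$$\mathcal L\rho:=\sum_j(\rho\circ s_j)\,e_j .$$
At each endpoint $c$ of $I_j$, we have $e_j(y)=O(|y-c|^{-1/2})$. Step 1 therefore gives constants $M_j$ with $e_j\le M_jp$ on $\mathbb R\setminus C$. By Lemma A.2, choose a positive analytic $w$ with $w\le2^{-|j|}/(3M_j)$ on $[j,j+1]$. Then $\mathcal Lw\le p$ and $\int w\le1$.

For bounded continuous $v$, the $j$-th term of $\mathcal L(wv)$ is at most $2^{-|j|}\|v\|_\infty\,p$ in absolute value. Hence $\mathcal L(wv)$ is continuous on $\mathbb R\setminus C$.

**Step 3: The noise.** Fix $\epsilon>0$. Starting from $r_0=p$, we construct continuous functions $r_m$ on $\mathbb R\setminus C$ with
$$r_m\ge4^{-m}\mathcal Lw,\qquad\int r_m\le(3/4)^m .$$
Given $r_m$, choose a continuous $\chi$, compactly supported in $\mathbb R\setminus C$, with $0\le\chi\le r_m/2$ and $\int\chi\ge\frac13\int r_m$. Choose $j\ge3(m+1)$ such that $I_j$ contains the support of $\chi$. Put $b:=(\chi\circ K)|K'|/w$ on $(j,j+1)$ and $b:=0$ elsewhere. Then $\mathcal L(wb)=\chi$.

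Apply Lemma A.5 to $b$, with
$$R=m+1,\qquad\delta=\min\Big(4^{-m-1},\ \tfrac1{12}\textstyle\int r_m,\ \epsilon2^{-m}\Big).$$
Call the result $v_m$, and set $r_{m+1}:=r_m-\mathcal L(wv_m)$. Then
$$r_{m+1}\ge\tfrac12r_m-\delta\mathcal Lw\ge4^{-m-1}\mathcal Lw,\qquad\int r_{m+1}\le\int r_m-\int\chi+\delta\le\tfrac34\int r_m .$$
This completes the induction.

The series $\sum_mv_m$ converges locally uniformly on $\mathbb C$, so $\rho:=w\sum_mv_m$ is positive and analytic on $\mathbb R$. Since $r_m\geq0$ and $\int r_m\to0$, monotone convergence gives $\mathcal L\rho=p$ almost everywhere. Thus $\rho$ is a probability density with $K\#\rho=\mu$. Finally, $0<\rho(0)\le2\epsilon w(0)$. Repeating Step 3 with a sufficiently small $\epsilon$ gives a second, different density. ∎

*Proof of Theorem 3.3(ii).* The conditional distributions of $X_i$ are translates of the distribution of $k_i(N_i)$. Suppose that the latter has no regular tail for some $i\ge2$, and apply Lemma A.6 to $k_i\circ F_i^{-1}$. Replace $k_i$ by $K$, and the density of $N_i$ by $(\rho_0+\rho_1)/2$. The resulting model belongs to $\mathcal A^{\rm AN}(\mathbb P_X)$.

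Let $G_0$ and $G_1$ be the distribution functions of $\rho_0$ and $\rho_1$, and let $G=(G_0+G_1)/2$. Define
$$\eta:=\tfrac12(G_1-G_0)\circ G^{-1},\qquad\text{so that}\qquad\eta'=\frac{\rho_1-\rho_0}{\rho_1+\rho_0}\circ G^{-1}.$$
Property 1 of Lemma A.3 holds because both densities are positive and integrate to one. Property 2 follows from $K\#\rho_0=K\#\rho_1$. Property 3 holds because $\eta$ and $K'$ are analytic and not identically zero, and $\mathbb P_X$ has full support. The lemma gives two models in $\mathcal A^{\rm AN}(\mathbb P_X)$ with different counterfactual distributions. ∎
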